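\documentclass{article}
\usepackage{amssymb,amsmath,bm,cite,url}
\usepackage{algorithm,algorithmic}

\def\htheta{{\widehat{\theta}}}
\def\btheta{\boldsymbol{\theta}}
\def\deq{\triangleq}
\def\reals{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cA{\mathcal{A}}
\def\KL{\mathrm{KL}}
\def\Ent{\mathrm{Ent}}
\def\law{\mathrm{law}}
\def\bg{\bm{g}}
\def\bw{\bm{w}}
\def\by{\bm{y}}
\def\bff{\bm{f}}
\def\be{\bm{e}}
\newcommand{\ave}[1]{\langle #1 \rangle}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{definition}[theorem]{{\bf Definition}}
\newtheorem{lemma}[theorem]{{\bf Lemma}}
\newtheorem{proposition}[theorem]{{\bf Proposition}}
\newtheorem{corollary}[theorem]{{\bf Corollary}}
\allowdisplaybreaks

\title{Tracking Regret without Contraction:\\ The Exact Cost of Limited Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Kalman filter tracks a $d$-dimensional state by storing a $d\times d$
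matrix. Dynamic mirror descent stores one vector and tolerates arbitrary
convex losses, but its guarantees require a contractive dynamical model. This
paper shows that the requirement is a limitation of memory, shared by all
algorithms, and computes its exact cost. Suppose that linear models are
revealed online and that their products have norm at most $\kappa>1$. With
about $d^2$ bits, the regret against comparators that deviate from the models
by $V$ in total is of order $\sqrt{T(1+V)}$, up to a logarithm. With $M=d^a$
bits, $1<a<2$, and $T/(1+V)=(d^2/M)^x$ for a non-integer $x>0$, we prove that
the minimax regret per round converges to
$$(1-\kappa^{-2})^{\lceil x\rceil/2}$$
as $d\to\infty$. Thus no such algorithm has regret
$\mathrm{poly}(d)\,T^{1-c}$, however close $\kappa$ is to one. When $\kappa$
is a small power of $d$, the regret remains linear for $\exp(d^{\Omega(1)})$
rounds. The lower bound holds for predicting the noiseless output of a linear
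system. It is matched by a new cascade of dynamic mirror descent updates that
uses the models only through matrix--vector products.
\end{abstract}

\section{Introduction}

In weather forecasting, video reconstruction and network monitoring, the state
to be tracked can have millions of coordinates. A few vectors of that length
fit in memory, while a square matrix of that size does not. The Kalman filter
\cite{Kalman} carries such a matrix from one observation to the next, and
large applications replace it with a small collection of state vectors
\cite{Evensen}. One would like to know how much accuracy is lost by the best
possible replacement.

Online convex programming \cite{Zinkevich} suggests that the loss might be
small. Hall and Willett \cite{HW13,HW15}, motivated by data streams that must
be processed with little memory, introduced {\em dynamic mirror descent
(DMD)}. It takes a gradient step and then applies a dynamical model $\Phi_t$
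supplied by the Environment. No generative assumption is made about the data.
The regret against any comparator sequence is controlled by the total
deviation $V$ of that sequence from the models. Zhang, Lu and Zhou \cite{ZLZ}
obtained the optimal rate $\sqrt{T(1+V)}$ by combining $O(\log T)$ copies of
this update.

These results assume that every $\Phi_t$ is contractive, meaning that it does
not increase distances. Many models with bounded trajectories are not. A shear
can amplify a perturbation before it decays. A motion model can copy one image
block to several locations, as the block matching model of \cite{HW15} allows.
The analysis in \cite{HW15} charges for such distortion in every round, and
its bound becomes linear in $T$. A Forecaster that can store products of the
models has no such difficulty. The question is therefore whether one can
dispense with contraction and with quadratic memory {\em at the same time}.

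Memory is known to limit learning in other settings. Learning parities takes
quadratic memory or exponentially many samples \cite{Raz}. The separations
known to us for convex problems are milder. Subquadratic memory slows
high-accuracy linear regression by a factor that is at least doubly
logarithmic in the inverse error \cite{SSV}, and logarithmic by a recent
preprint \cite{OpenAI}. Nearly linear memory raises the query complexity of
convex optimization by a polynomial factor \cite{MSSV}. For prediction with
expert advice, the tradeoff is polynomial in the number of experts
\cite{SWXZ,PR}. In each of these convex problems, a first-order method with
linear memory still converges in polynomially many rounds. Memory-efficient
prediction of a fixed linear system is studied in \cite{RAH}.\footnote{In
``online convex optimization with memory'' (see, e.g., \cite{KDK}), the word
refers to losses that depend on past decisions. Here it always means storage.}

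This paper shows that tracking behaves differently. Without contraction,
subquadratic memory makes the number of rounds superpolynomial, although the
losses are convex and every model is linear and is shown to the Forecaster in
full. We also determine the limiting minimax regret exactly. If products of the
models have norm at most $\kappa$, the best regret per round is a {\em
staircase} on a logarithmic time axis. It drops by the factor
$\sqrt{1-\kappa^{-2}}$ each time the horizon is multiplied by $d^2/M$, and it
is flat in between. Deterministic algorithms never get below the first step.

\subsection{Organization of paper and main contributions}

Section~\ref{sec:prob} describes the game and records what can be done with
quadratic memory. Section~\ref{sec:cascade} introduces {\em cascaded dynamic
mirror descent} and bounds its tracking regret (Theorem~\ref{thm:upper}).
Section~\ref{sec:lower} gives lower bounds for all randomized and all
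deterministic Forecasters with $M$ bits (Theorems~\ref{thm:lower}
and~\ref{thm:det}). These bounds are non-asymptotic.
Section~\ref{sec:minimax} shows that they meet, which is our main result
(Theorem~\ref{thm:main}), and draws consequences. Section~\ref{sec:conc}
concludes, and the proofs are collected in Appendix~\ref{sec:proofs}.

\section{Problem formulation}\label{sec:prob}

We use the game of \cite{HW15} with the Euclidean norm $\|\cdot\|$ and linear
models. The set $\Theta$ is a nonempty, closed, convex subset of the unit ball
of $\reals^d$. In round $t=1,\ldots,T$ the Forecaster predicts
$\htheta_t\in\Theta$. The Environment then reveals a convex $1$-Lipschitz loss
$\ell_t:\reals^d\to\reals$ and a model $\Phi_t(\theta)=A_t\theta$ that maps
$\Theta$ into itself. Write
$$P_{t,s}\deq A_{t-1}\cdots A_s\quad(s<t),\qquad P_{s,s}\deq I.$$
The Environment must keep the {\em growth} of the models at most $\kappa$:
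\begin{equation}\label{eq:growth}
\|P_{t,s}\|\le\kappa\qquad\text{for all } s\le t.
\end{equation}
The contractive case is $\kappa=1$. If $\Theta$ contains a ball of radius
$1/\kappa$, then \eqref{eq:growth} follows from $A_t\Theta\subseteq\Theta$.
From now on $\kappa>1$, and
$$p\deq\kappa^{-2},\qquad q\deq1-\kappa^{-2}.$$

\begin{definition}[Tracking regret]
For $\btheta=(\theta_1,\ldots,\theta_T)\in\Theta^T$ let
$V_\Phi(\btheta)\deq\sum_{t<T}\|\theta_{t+1}-A_t\theta_t\|$. For $V\ge0$,
$$R_T(V)\deq\sup_{\btheta\in\Theta^T:\ V_\Phi(\btheta)\le V}\
\sum_{t=1}^T\big(\ell_t(\htheta_t)-\ell_t(\theta_t)\big).$$
\end{definition}

\begin{definition}[Forecaster with $M$ bits]
Such a Forecaster has a state $S_t\in\{0,1\}^M$, where $M\ge1$ and $S_1$ is
fixed. The prediction $\htheta_t$ is a function of $(t,S_t)$, and $S_{t+1}$ is
a measurable function of $(t,S_t,\ell_t,A_t)$. In a randomized Forecaster both
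functions may also use random bits drawn in round $t$.
\end{definition}

Only the storage between rounds is restricted. Computation within a round is
free, and the Forecaster may depend on $\Theta,\kappa,T$ and $V$. The
Environment sees $\htheta_1,\ldots,\htheta_t$ before choosing $(\ell_t,A_t)$,
but it does not see the state or the random bits. In particular, the models
may be data-dependent. The minimax tracking regret is
$$R^*\deq\sup_{\Theta}\ \inf_{\text{Forecaster with $M$ bits}}\
\sup_{\text{Environment}}\ \E\,R_T(V).$$
We write $R^*_{\rm det}$ when the infimum is over deterministic Forecasters.

Our algorithms maintain an unconstrained vector $w_t$ and use the reduction of
Cutkosky and Orabona \cite{CO}, in the form given in \cite{Cutkosky}. Let
$\htheta_t$ be the projection of $w_t$ onto $\Theta$. Let $\nu_t$ be the unit
vector along $w_t-\htheta_t$, or zero if $w_t\in\Theta$. With $\nabla_t$ a
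subgradient of $\ell_t$ at $\htheta_t$, set
\begin{equation}\label{eq:g}
g_t\deq\nabla_t-\min\{0,\ave{\nabla_t,\nu_t}\}\,\nu_t.
\end{equation}
Then
\begin{equation}\label{eq:reduction}
\|g_t\|\le1,\qquad
\ell_t(\htheta_t)-\ell_t(\theta)\le\ave{\nabla_t,\htheta_t-\theta}
\le\ave{g_t,w_t-\theta}\quad(\theta\in\Theta).
\end{equation}
This is immediate if $\ave{\nabla_t,\nu_t}\ge0$. Otherwise it follows from
$g_t\perp\nu_t$ and $\ave{\nu_t,\htheta_t-\theta}\ge0$.

As a benchmark, we note that contraction is unnecessary when memory is
plentiful. The proof is a routine dyadic decomposition, like the wavelet
argument of \cite{ZCP}.

\begin{proposition}[Quadratic memory]\label{prop:full}
A deterministic Forecaster with $O(d^2\log^2(2\kappa dT))$ bits achieves
$$R_T(V)\le\kappa^{3/2}\big(\lceil\log_2T\rceil+1\big)\sqrt{2T(1+V)}+1.$$
\end{proposition}

\section{Cascaded Dynamic Mirror Descent}\label{sec:cascade}

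A simple response to an expanding model is to damp it, using the DMD update
$w_{t+1}=pA_t(w_t-\eta g_t)$. Damping restores stability but pulls the
prediction toward the origin. The resulting regret is about $\sqrt q$ per
round. We replace the origin by the output of a second, slower update of the
same kind. That update is in turn pulled toward a third, and so on for $J$
levels. Each level multiplies the regret by $\sqrt q$.

A slow level must learn how a change of state at time $s$ affects losses many
rounds later. It therefore needs vectors of the form $P_{t,s}^\top g_t$, and it
cannot store $P_{t,s}$. We estimate these vectors by sending random {\em
probes} forward through the models, as in forward gradient methods
\cite{TO,Baydin}. With $k$ probes at a time, an accurate estimate takes about
$d/k$ repetitions. Each level is thus slower than the previous one by a factor
of about $d/k$, which is $d^2/M$ up to logarithms.

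The inputs are integers $J\ge1$ and $1\le k\le d$, and an accuracy
$0<\delta\le p/2$. Define
\begin{gather*}
\bar q\deq q\,\frac{1+\delta}{1-\delta}\le1,\qquad
\Lambda\deq\ln\frac{4\kappa^2J^2dT}{\delta q^J},\qquad
B\deq\Big\lceil\frac{32\kappa^4d}{\delta^2qk}\Big\rceil,\qquad
m\deq\frac{48\kappa J\Lambda B}{\delta q^{3/2}},\\
\gamma_j\deq q\,m^{1-j},\qquad
\eta_j\deq\frac{\bar q^{\,J/2-j}}{1-\delta},\qquad
\Delta_j\deq\Big\lceil\frac{2J\Lambda}{\gamma_{j-1}}\Big\rceil\quad(j\ge2).
\end{gather*}
Let $G_1,\ldots,G_J$ be independent, with $\Pr(G_j=0)=q$ and
$\Pr(G_j=i)=p\gamma_j(1-\gamma_j)^{i-1}$ for $i\ge1$. Put
$$h_j(i)\deq\Pr(G_1+\cdots+G_j=i).$$
These weights do not depend on the data.

Level $j\ge2$ divides time into {\em windows} of $\Delta_j$ rounds and groups
$B$ consecutive windows into a {\em batch}. For each window it draws $k$
independent probes $(s,v)$, where $s$ is uniform in the window and $v$ is
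uniform in $\{-1,1\}^d$, independently. A batch is {\em released} in the round
$\rho$ that comes $\Delta_j$ rounds after its last round. In that round we set
\begin{equation}\label{eq:probe}
f_{j,\rho}\deq\frac{\Delta_j}{k}\sum_{(s,v)\text{ in the batch}}
\bigg(\sum_{i=0}^{\Delta_j-1}h_{j-1}(i)\,\ave{g_{s+i},P_{s+i,s}v}\bigg)
P_{\rho,s}v.
\end{equation}
In all other rounds $f_{j,t}\deq0$.

To compute \eqref{eq:probe}, a probe keeps the vector $P_{t,s}v$ and a running
value of the inner sum. After $\Delta_j$ rounds it adds their product to the
batch total and is discarded. The batch total is also multiplied by $A_t$ in
each round. At any time a level holds at most $2k$ probes and two batch
totals.

\begin{algorithm}
\caption{Cascaded dynamic mirror descent}\label{alg:cascade}
\begin{algorithmic}
\STATE Given $J$, $k$ and $\delta$, initialize $y_{j,1}=0$ for $j=1,\ldots,J$
\FOR{$t=1,\ldots,T$}
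\STATE Set $w_{J,t}=0$ and $w_{j-1,t}=q\,w_{j,t}+p\,y_{j,t}$ for $j=J,\ldots,1$
\STATE Predict the projection $\htheta_t$ of $w_t=w_{0,t}$ onto $\Theta$
\STATE Receive $\ell_t$ and $A_t$, and form $g_t$ by \eqref{eq:g}
\STATE Set $f_{1,t}=g_t$; for $j\ge2$ advance the probes and form $f_{j,t}$ by
\eqref{eq:probe}
\STATE For $j=1,\ldots,J$ set
$$y_{j,t+1}=A_t\big[(1-\gamma_j)\,y_{j,t}
+\gamma_j\,(w_{j,t}-\eta_jf_{j,t})\big]$$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The probes of a batch have no effect on the predictions until they have all
been added together. This matters because an Environment that saw them one at
a time could choose models that align their errors.

\subsection{Tracking regret of the cascade}

\begin{theorem}[Tracking regret of cascaded DMD]\label{thm:upper}
Suppose $m^{J-1}\le T$. Algorithm~\ref{alg:cascade} can be run with
$C_0Jkd\Lambda$ bits, where $C_0$ is an absolute constant. For every $\Theta$,
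every Environment and every $V\ge0$, it satisfies
$$\E\,R_T(V)\le\bar q^{\,J/2}\,T+\frac{2m^{J-1}}{q}\,(1+V)+1.$$
For $J=1$ the algorithm is deterministic.
\end{theorem}

The first term is the bias left after $J$ levels. In the second,
$m^{J-1}/q$ is the time that the slowest level needs to respond when the
comparator leaves its trajectory. The algorithm uses $A_t$ only through
$O(Jk)$ products $A_tv$ per round. A simulator for the model is enough, and no
adjoint is required.

\section{Prediction with limited memory}\label{sec:lower}

We now show that no other use of $M$ bits does better. Contraction forbids
copying a part of the state while keeping the original. Any $\kappa>1$ permits
it, provided that the copies are scaled down. The construction below makes
copies of copies, each in a new random coordinate system.

Fix integers $J\ge1$ and $N\ge2$, and let $n\deq\lfloor d/(J+1)\rfloor\ge1$.
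Write $\theta=(z_0,\ldots,z_J)$ with blocks $z_j\in\reals^n$. Any remaining
coordinates vanish on $\Theta$ and are sent to zero by the models. Let
\begin{equation}\label{eq:Theta}
\Theta\deq\{\theta:\|z_j\|\le r_j\text{ for all }j\},\qquad
r_j^2\deq pq^j\quad(j<J),\qquad r_J^2\deq q^J.
\end{equation}
For $1\le j\le J$ and $U$ in the orthogonal group $O(n)$, let $A(j,U)$ be the
model that performs
$$z_j\leftarrow(r_j/r_{j-1})\,Uz_{j-1}$$
and leaves the other blocks unchanged. It maps $\Theta$ into itself.

Since $\sum_{j\ge i}r_j^2=q^i$, the set $\Theta$ lies in the unit ball. After
any sequence of these models, each block $j$ equals $r_j/r_i$ times an
orthogonal image of some initial block $i\le j$. The squared norm of the
result is therefore at most
$$\sum_i\|z_i\|^2\sum_{j\ge i}\frac{r_j^2}{r_i^2}
=\sum_i\|z_i\|^2\frac{q^i}{r_i^2}\le\kappa^2\|\theta\|^2,$$
so \eqref{eq:growth} holds.

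\subsection{Randomized Forecasters}\label{sec:tree}

Take a complete $N$-ary tree of depth $J$, and label its edges with
independent Haar-distributed matrices in $O(n)$. The Environment lists the
edges in depth-first order, one per round. For an edge into depth $j$ with
label $U$, it reveals $A_t=A(j,U)$. A hidden state starts at
$\theta_1=(r_0\zeta,0,\ldots,0)$, where $\zeta$ is a uniform unit vector, and
follows $\theta_{t+1}=A_t\theta_t$. After the last edge, block $0$ of
$\theta_{t+1}$ is redrawn and a new, independent tree begins. The observation
$x_t$ is block $J$ of $\theta_t$, and the loss is
$$\ell_t(\theta)=\|z_J-x_t\|.$$
This Environment is oblivious, and the hidden state has zero loss. With
unlimited memory, the first leaf of a tree determines $\zeta$, and every later
observation from that tree can be predicted perfectly.

\begin{theorem}[Lower bound for randomized Forecasters]\label{thm:lower}
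If $J\le T\le N^J(1+V)/3$, then against this Environment every Forecaster with
$M$ bits has
$$\E\,R_T(V)\ge q^{J/2}\Big(1-\frac1N\Big)
\Big(1-\frac4{\sqrt n}-\frac{512\,JNM}{n^2}\Big)(T-J).$$
\end{theorem}

The idea is as follows. An entire subtree can reveal the vector $U\zeta$ at its
top, but by then the matrix $U$ has been compressed to $M$ bits. The subtree
is therefore worth only about $M/n$ of the $n$ coordinates of $\zeta$, however
many rounds it lasts. Up to $N^J$ leaves precede a given leaf in its tree, but
they lie in fewer than $JN$ subtrees.

\subsection{Deterministic Forecasters}

The algorithms of \cite{HW15,ZLZ} are deterministic. For such algorithms a
single level of copying is enough, and a longer horizon does not help.

\begin{theorem}[Lower bound for deterministic Forecasters]\label{thm:det}
Let $d\ge4$ and $n=\lfloor d/2\rfloor$. For all $T\ge2$ and $V\ge0$,
$$R^*_{\rm det}\ge\sqrt q\,\Big(1-\frac{3\sqrt M}{n}\Big)(T-1).$$
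\end{theorem}

\section{Minimax tracking regret}\label{sec:minimax}

The cascade with $J$ levels reaches regret $q^{J/2}$ per round after about
$(d^2/M)^{J-1}$ rounds. The tree of depth $J$ prevents any improvement until
about $(d^2/M)^J$ rounds. Together they give the main result.

\begin{theorem}[The cost of limited memory]\label{thm:main}
Fix $\kappa>1$, $a\in(1,2)$ and a non-integer $x>0$. Let $d\to\infty$ with
$$M=d^{\,a+o(1)},\qquad\frac{T}{1+V}=\Big(\frac{d^2}{M}\Big)^{x+o(1)},\qquad
\ln T\le d^{\,o(1)}.$$
Then
$$\frac{R^*}{T}\longrightarrow\big(1-\kappa^{-2}\big)^{\lceil x\rceil/2}
\qquad\text{and}\qquad
\frac{R^*_{\rm det}}{T}\longrightarrow\big(1-\kappa^{-2}\big)^{1/2}.$$
\end{theorem}

Both limits would be zero for $\kappa=1$, by \cite{ZLZ}, and for $a>2$, by
Proposition~\ref{prop:full}. Table~\ref{tab:steps} gives an example. In
general, bringing the regret per round down to $\varepsilon$ takes about
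$2\ln(1/\varepsilon)/\ln(1/q)$ steps of the staircase. For large $\kappa$ this
is a horizon of roughly $(d^2/M)^{2\kappa^2\ln(1/\varepsilon)}$.

\begin{table}[t]
\centering
\begin{tabular}{l|ccccc}
Horizon $T$ & $d^{0.25}$ & $d^{0.75}$ & $d^{1.75}$ & $d^{3.75}$ & $d^{9.75}$\\
\hline
$M=d^{1.5}$, deterministic & 0.866 & 0.866 & 0.866 & 0.866 & 0.866\\
$M=d^{1.5}$, randomized & 0.866 & 0.750 & 0.563 & 0.316 & 0.056\\
$M=d^{2.01}$ & 0 & 0 & 0 & 0 & 0
\end{tabular}
\caption{Limits of the minimax regret per round for $\kappa=2$ and $V=0$, from
Theorem~\ref{thm:main} and Proposition~\ref{prop:full}.}
\label{tab:steps}
\end{table}

A dense model has $d^2$ entries, so one might attribute the lower bound to the
size of a single round's input. The first corollary shows that the
obstruction remains when each input is as short as a state vector.

\begin{corollary}[No polynomial regret bound]\label{cor:poly}
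Fix $\kappa>1$, $a<2$ and $c,C>0$. No Forecasters with at most $d^a$ bits
guarantee $\E\,R_T(0)\le d^CT^{1-c}$ for all $\Theta$, all large $d$, and all
$T$ polynomial in $d$. This remains true if every $A_t$ is a scaled copy of one
block of coordinates onto another, a reflection within one block, or the
identity.
\end{corollary}

The second lets the growth increase with the dimension.

\begin{corollary}[Exponentially many rounds]\label{cor:exp}
Let $\kappa^2\ge2$ be an integer, and suppose that
$N\deq\lfloor2^{-15}d^2/(\kappa^6M)\rfloor\ge2$. Then $R^*\ge T/30$ for $V=0$
and all $2\kappa^2\le T\le N^{\kappa^2}/3$.
\end{corollary}

For instance, take $M\le d^{2-7c}$ and $\kappa^2=\lceil d^{2c}\rceil$ with a
small $c>0$. For large $d$ the regret is still linear at $T=\exp(d^{2c})$,
whereas the Forecaster of Proposition~\ref{prop:full} has regret $o(T)$ at
$T=d^{4c}$. The lower bounds cover every method that stores its state in $M$
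bits. This includes finite-precision ensemble, reduced-rank and sketched
filters, and DMD with any fixed Bregman divergence.

\section{Conclusions and future directions}\label{sec:conc}

For linear models revealed online, contraction is what allows a Forecaster to
track well without storing a matrix. Once distances can grow by a fixed
factor, the limiting minimax regret is determined by that factor and by the
ratio $d^2/M$. A cascade of damped DMD updates attains it for arbitrary convex
losses and adaptive Environments. It cannot be improved even for an oblivious,
noiseless linear system.

Three questions remain. For integer $x$, our bounds place the regret per round
between the two adjacent steps but do not describe the transition. The
constants in Algorithm~\ref{alg:cascade} were chosen for the proof, and we have
not studied its practical performance. Finally, the lower bounds use dense
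rotations, and it would be useful to know which families of local or otherwise
structured models avoid them.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:full}}

We may assume $V\le2T$. Let $K=\lceil\log_2T\rceil$, and for $i=0,\ldots,K$
divide time into consecutive intervals of length $2^i$. On an interval $I$
starting at $s$, store $P_{t,s}$ and run gradient descent:
$\alpha_s=0$ and $\alpha_{t+1}=\alpha_t-\eta P_{t,s}^\top g_t$. Expanding
$\|\alpha_{t+1}-\alpha\|^2$ and summing gives, for every $\alpha\in\reals^d$,
\begin{equation}\label{eq:ogd}
\sum_{t\in I}\ave{g_t,P_{t,s}(\alpha_t-\alpha)}
\le\frac{\|\alpha\|^2}{2\eta}+\frac{\eta\kappa^2|I|}{2}.
\end{equation}
Let $w_t$ be the sum of $P_{t,s}\alpha_t$ over the $K+1$ intervals containing
$t$.

Given a comparator, let $u_{i,t}=P_{t,s}\theta_s$, where $s$ starts the
interval of length $2^i$ that contains $t$. Then
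$\theta_t=u_{K,t}+\sum_{i<K}(u_{i,t}-u_{i+1,t})$ and $u_{K,t}=P_{t,1}\theta_1$.
Consider an interval of length $2^{i+1}$ whose halves start at $s'$ and $s$.
The difference $u_{i,t}-u_{i+1,t}$ is zero on the first half. On the second it
equals $P_{t,s}\alpha$ with $\alpha=\theta_s-P_{s,s'}\theta_{s'}$. Here
$\|\alpha\|\le2$ and
$\|\alpha\|\le\kappa\sum_{s'\le t<s}\|\theta_{t+1}-A_t\theta_t\|$. So for each
$i<K$ the values $\|\alpha\|^2$ sum to at most $2\kappa V$. By
\eqref{eq:reduction} and \eqref{eq:ogd},
$$R_T(V)\le(K+1)\Big(\frac{\kappa(1+V)}{\eta}+\frac{\eta\kappa^2T}{2}\Big).$$
Take $\eta=\sqrt{2(1+V)/(\kappa T)}$. By \eqref{eq:growth}, rounding errors are
amplified by at most a polynomial in $\kappa dT$. Hence $O(\log(2\kappa dT))$
bits per number keep $w_t$ within $1/T$ of its exact value for the realized
sequence $(g_t,A_t)$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:upper}}

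We first assume exact arithmetic. Bold letters denote sequences in
$(\reals^d)^T$, with inner product $\ave{\bm u,\bm v}=\sum_t\ave{u_t,v_t}$ and
the associated norm. For each realization of the game, define the operator
$\cA$ by
$$(\cA\bm u)_1=0,\qquad(\cA\bm u)_{t+1}=A_tu_t.$$
Since $(\cA^i\bm u)_t=P_{t,t-i}u_{t-i}$ for $t>i$, every convex combination of
powers of $\cA$ has norm at most $\kappa$. The same holds for the norm
$\|\bm u\|_1\deq\sum_t\|u_t\|$. Put $\beta_j\deq\gamma_j/q\le1$ and
\begin{gather*}
E_j\deq\sum_{i\ge1}\gamma_j(1-\gamma_j)^{i-1}\cA^i,\qquad
C_j\deq\sum_{i\ge1}\beta_j(1-\beta_j)^{i-1}\cA^i,\\
H_j\deq\prod_{i=1}^j(qI+pE_i)=\sum_{i\ge0}h_j(i)\cA^i.
\end{gather*}
These operators commute. The identity
$$q+\frac{p\gamma z}{1-(1-\gamma)z}
=q\,\frac{1-(1-\gamma/q)z}{1-(1-\gamma)z}$$
shows that
\begin{equation}\label{eq:factor}
E_j=C_j\,(qI+pE_j).
\end{equation}
Let $\bg_0=(g_t)_t$, and define
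$$\bg_j\deq H_j^*\bg_0,\qquad\be_j\deq E_j^*\bg_{j-1}.$$
Then $\bg_j=q\bg_{j-1}+p\be_j$, and \eqref{eq:factor} gives
$\be_j=C_j^*\bg_j$. The factor $q$ in the theorem comes from the following
lemma.

\begin{lemma}\label{lem:energy}
For each $j$,
$\ \|\bg_j\|^2\le q\|\bg_{j-1}\|^2+2p\ave{\be_j,\bg_{j-1}}$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:energy}:}
Since $\|C_j\|^2\le\kappa^2=1/p$, we have $p\|\be_j\|^2\le\|\bg_j\|^2$. Thus
\begin{align*}
\|\bg_j\|^2&=q^2\|\bg_{j-1}\|^2+2pq\ave{\be_j,\bg_{j-1}}+p^2\|\be_j\|^2\\
&\le q^2\|\bg_{j-1}\|^2+2pq\ave{\be_j,\bg_{j-1}}+p\|\bg_j\|^2.
\end{align*}
Subtract the last term and divide by $q$. \hfill$\Box$

\medskip
The next lemma says that $\bff_j=(f_{j,t})_t$ is an accurate substitute for
$\bg_{j-1}$ after smoothing.

\begin{lemma}\label{lem:probe}
For each $j$,
$$\E\|C_j(\bff_j-\bg_{j-1})\|^2
\le\delta^2q\,\E\|\bg_{j-1}\|^2+\frac{\delta q^J}{2J}.$$
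\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:probe}:}
For $j=1$ the left side is zero. Let $j\ge2$, and write $\Delta=\Delta_j$,
$\beta=\beta_j$ and $L=B\Delta$. Since $\Delta\le3J\Lambda/\gamma_{j-1}$,
\begin{equation}\label{eq:Lbeta}
L\beta\le\frac{3J\Lambda B}{qm}=\frac{\delta\sqrt q}{16\kappa}.
\end{equation}
Let $c(i)=\beta(1-\beta)^{i-1}$ for $i\ge1$, and $c(i)=0$ for $i\le0$. Define
$$\bar g_s\deq\sum_{0\le i<\Delta,\ s+i\le T}
h_{j-1}(i)\,P_{s+i,s}^\top g_{s+i}.$$
Let $\rho(s)$ be the release round of the batch containing $s$, and define the
sequence $\bm Z$ by $Z_\rho\deq\sum_{s:\rho(s)=\rho}P_{\rho,s}\bar g_s$. We
bound the three terms of
$$\bff_j-\bg_{j-1}=(\bff_j-\bm Z)+(\bm Z-\bar{\bg})+(\bar{\bg}-\bg_{j-1}).$$

{\em Sampling.} Fix a batch released at $\rho\le T$. Condition on all
randomness other than its probes, including that of the Environment. These
probes do not affect $\htheta_1,\ldots,\htheta_\rho$, so
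$(g_t,A_t)_{t\le\rho}$ is now fixed. A probe contributes
$(\Delta/k)\ave{\bar g_s,v}P_{\rho,s}v$ to $f_{j,\rho}$. The mean of this
vector is $k^{-1}\sum_sP_{\rho,s}\bar g_s$, and its second moment is at most
$\kappa^2d\Delta k^{-2}\sum_s\|\bar g_s\|^2$, where both sums run over the
window of the probe. Hence $f_{j,\rho}$ has conditional mean $Z_\rho$, and by
independence
\begin{equation}\label{eq:variance}
\E\|f_{j,\rho}-Z_\rho\|^2\le\frac{\kappa^2d\Delta}{k}\,
\E\sum_{s:\rho(s)=\rho}\|\bar g_s\|^2.
\end{equation}
Release rounds are $L$ apart, and $c$ is non-increasing on $i\ge1$ with sum
one. So $\sum_\rho c(t-\rho)\le\beta+1/L\le2/L$ for each $t$. By the
Cauchy--Schwarz inequality, in every realization,
$$\|(C_j(\bff_j-\bm Z))_t\|^2
\le\frac{2\kappa^2}{L}\sum_\rho c(t-\rho)\,\|f_{j,\rho}-Z_\rho\|^2.$$
Summing over $t$ and using \eqref{eq:variance},
\begin{equation}\label{eq:sampling}
\E\|C_j(\bff_j-\bm Z)\|^2\le\frac{2\kappa^4d}{kB}\,\E\|\bar{\bg}\|^2
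\le\frac{\delta^2q}{16}\,\E\|\bar{\bg}\|^2.
\end{equation}

{\em Delay.} We have
$$(C_j(\bm Z-\bar{\bg}))_t
=\sum_{s<t}\big(c(t-\rho(s))-c(t-s)\big)P_{t,s}\bar g_s,$$
where $0\le\rho(s)-s\le2L$. The coefficient is at most $\phi(t-s)$ in absolute
value, with $\phi(i)=\beta$ for $1\le i\le2L$ and $\phi(i)=c(i-2L)-c(i)$ for
$i>2L$. Since $\sum_i\phi(i)\le4L\beta$, Young's convolution inequality and
\eqref{eq:Lbeta} give
\begin{equation}\label{eq:delay}
\|C_j(\bm Z-\bar{\bg})\|\le4\kappa L\beta\,\|\bar{\bg}\|
\le\frac{\delta\sqrt q}{4}\,\|\bar{\bg}\|.
\end{equation}

{\em Truncation.} A union bound gives
$$\sum_{i\ge\Delta}h_{j-1}(i)\le\sum_{l<j}\Pr(G_l\ge\Delta/J)
\le J(1-\gamma_{j-1})^{\Delta/J-1}\le Je^{-\Lambda}.$$
Hence $\|\bar{\bg}-\bg_{j-1}\|\le\tau\deq\kappa Je^{-\Lambda}\sqrt T$.

Combining this with \eqref{eq:sampling} and \eqref{eq:delay} by Minkowski's
inequality,
$$\big(\E\|C_j(\bff_j-\bg_{j-1})\|^2\big)^{1/2}
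\le\frac{\delta\sqrt q}{2}\big(\E\|\bg_{j-1}\|^2\big)^{1/2}+2\kappa\tau.$$
Square both sides. The choice of $\Lambda$ ensures that
$8\kappa^2\tau^2\le\delta q^J/(2J)$. \hfill$\Box$

\medskip
We now prove the theorem. The updates of Algorithm~\ref{alg:cascade} read
$$\by_j=E_j(\bw_j-\eta_j\bff_j),\qquad
\bw_{j-1}=(qI+pE_j)\bw_j-p\eta_jE_j\bff_j.$$
Therefore
$\ave{\bg_{j-1},\bw_{j-1}}=\ave{\bg_j,\bw_j}-p\eta_j\ave{\be_j,\bff_j}$. As
$\bw_J=0$,
\begin{equation}\label{eq:levels}
\ave{\bg_0,\bw_0}=-p\sum_{j=1}^J\eta_j\ave{\be_j,\bff_j}.
\end{equation}
By $\be_j=C_j^*\bg_j$ and Lemma~\ref{lem:energy},
\begin{align*}
-2p\ave{\be_j,\bff_j}
&=-2p\ave{\be_j,\bg_{j-1}}-2p\ave{\bg_j,C_j(\bff_j-\bg_{j-1})}\\
&\le q\|\bg_{j-1}\|^2-(1-\delta)\|\bg_j\|^2
+\delta^{-1}\|C_j(\bff_j-\bg_{j-1})\|^2.
\end{align*}
Write $X_j=\E\|\bg_j\|^2$. Take expectations, apply Lemma~\ref{lem:probe}, and
multiply by $\eta_j\le2q^{-J/2}$ to get
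$$-2p\eta_j\,\E\ave{\be_j,\bff_j}
\le\bar q^{\,J/2-j+1}X_{j-1}-\bar q^{\,J/2-j}X_j+\frac1J.$$
The sum over $j$ telescopes, and $X_0\le T$. So \eqref{eq:levels} yields
\begin{equation}\label{eq:forecaster}
2\,\E\ave{\bg_0,\bw_0}\le\bar q^{\,J/2}T-\bar q^{\,-J/2}X_J+1.
\end{equation}

Next let $V_\Phi(\btheta)\le V$, so that $\|(I-\cA)\btheta\|_1\le1+V$. From
$I-\cA^i=\sum_{l<i}\cA^l(I-\cA)$ we obtain
\begin{align*}
\|(I-H_J)\btheta\|_1&\le\kappa(1+V)\sum_ii\,h_J(i)\\
&=\kappa p(1+V)\sum_{j=1}^J\frac1{\gamma_j}\le\frac{2m^{J-1}}{q}(1+V).
\end{align*}
Using $\|g_t\|\le1$ and $\|\btheta\|^2\le T$,
\begin{align*}
-\ave{\bg_0,\btheta}&=-\ave{\bg_J,\btheta}-\ave{\bg_0,(I-H_J)\btheta}\\
&\le\tfrac12\bar q^{\,-J/2}\|\bg_J\|^2+\tfrac12\bar q^{\,J/2}T
+\frac{2m^{J-1}}{q}(1+V).
\end{align*}
The right side does not depend on $\btheta$. Adding half of
\eqref{eq:forecaster},
\begin{equation}\label{eq:exact}
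\E\sup_{\btheta}\ave{\bg_0,\bw_0-\btheta}
\le\bar q^{\,J/2}T+\frac{2m^{J-1}}{q}(1+V)+\frac12.
\end{equation}

{\em Finite precision.} Let the algorithm round every stored number to a
multiple of $\epsilon$ after each round. Let $(g_t,A_t)$ be the sequence
arising in this run. Keep the exact definitions of $\bff_j,\by_j,\bw_j$ in
terms of this sequence and the probes. Then \eqref{eq:exact} still holds, since
its proof used only \eqref{eq:growth}, the bound $\|g_t\|\le1$, and the fact
that unreleased probes do not affect predictions.

It remains to compare stored and exact values. An error in a probe vector or a
batch total is later multiplied by some $P_{t,s}$. An input or error entering
$\by_j$ reaches each $\by_i$ and $\bw_i$ through a power series in $\cA$ with
coefficients in $[0,1]$. Its largest norm over time is therefore amplified by
at most $\kappa T$. The other operations are inner products with $g_t$, one
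product per probe, sums of at most $kT$ terms, and multiplication by $\eta_j$
or by $\Delta_j/k\le m^{J-1}\le T$. Hence all exact values are at most
$e^{O(\Lambda)}$, and all errors are at most $e^{O(\Lambda)}\epsilon$. With
$O(\Lambda)$ bits per number, the vector $w_t$ actually used is within $1/(2T)$
of $w_{0,t}$. The regret bound follows from \eqref{eq:reduction} and
\eqref{eq:exact}. Each level stores $O(kd)$ numbers, which gives the memory
bound. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:lower}}

Throughout, $\sigma$ is the uniform law on the unit sphere of the relevant
space, and $\KL$ is relative entropy in nats. For a probability density $f$
with respect to Haar measure, $\Ent(f)\deq\int f\ln f$. The first lemma is an
entropy form of a Brascamp--Lieb inequality of Barthe, Cordero-Erausquin,
Ledoux and Maurey \cite[Prop.~9]{BCLM}, which builds on \cite{CLL}. We include
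their heat flow argument in the form that we need.

\begin{lemma}\label{lem:BL}
Let $h\ge2$ and let $U$ have a bounded density $f$ on $O(h)$. Let $\pi$ be a law
on the unit sphere with $\int\omega\omega^\top d\pi(\omega)\preceq\lambda I$.
Then
$$\int\KL\big(\law(U\omega)\,\|\,\sigma\big)\,d\pi(\omega)\le2\lambda\,\Ent(f).$$
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:BL}:}
For a function $F$ on $O(h)$, let $F_\omega(U)=\int F(UQ)\,dQ$, where $Q$ is
uniform on the subgroup that fixes $\omega$. The integrand in the lemma is
$\Ent(f_\omega)$. By mixing $f$ with the constant density and passing to the
limit, we may assume that $f$ is bounded away from zero.

For smooth positive $F$, define the skew matrix $\nabla F(U)$ by
$\ave{\nabla F(U),X}=\frac{d}{ds}F(Ue^{sX})|_{s=0}$ for all skew $X$, using the
Frobenius inner product. Let $\mathcal I(F)=\int\|\nabla F\|_{\rm F}^2/F$. The
matrix $Y=\nabla F_\omega(U)$ is orthogonal to every skew $X$ with $X\omega=0$.
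Hence $Y=(Y\omega)\omega^\top-\omega(Y\omega)^\top$ and
$\|Y\|_{\rm F}^2=2\|Y\omega\|^2$. Also $Y=\int Q\,\nabla F(UQ)\,Q^\top dQ$, so
$\|Y\omega\|\le\int\|\nabla F(UQ)\omega\|\,dQ$. By the Cauchy--Schwarz
inequality,
$$\frac{\|\nabla F_\omega(U)\|_{\rm F}^2}{F_\omega(U)}
\le2\int\frac{\|\nabla F(UQ)\omega\|^2}{F(UQ)}\,dQ.$$
Integrating over $U$ and $\omega$ gives
$\int\mathcal I(F_\omega)\,d\pi\le2\lambda\,\mathcal I(F)$.

Let $(\mathcal P_s)$ be the heat semigroup of this bi-invariant metric. It
commutes with right translations, so
$\mathcal P_s(f_\omega)=(\mathcal P_sf)_\omega$. Moreover
$\frac{d}{ds}\Ent(\mathcal P_sf)=-\mathcal I(\mathcal P_sf)$. The subgroup
fixing $\omega$ contains a reflection, so $f_\omega$ has equal mass on the two
components of $O(h)$, and $\mathcal P_sf_\omega\to1$ uniformly. Thus
$$\int\Ent(f_\omega)\,d\pi
=\int_0^\infty\!\!\int\mathcal I\big((\mathcal P_sf)_\omega\big)\,d\pi\,ds
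\le2\lambda\int_0^\infty\mathcal I(\mathcal P_sf)\,ds\le2\lambda\,\Ent(f).
\qquad\Box$$

Consider now an auxiliary game whose player has unlimited memory. A hidden
vector $\zeta$ is uniform on the unit sphere of $\reals^n$. There are $K$ steps,
each designated in advance as a {\em peek} or a {\em move}. In each step the
player chooses a measurable map $\varphi:O(n)\to\{0,1\}^M$. A fresh Haar matrix
$U$ is then drawn, and the player learns $\varphi(U)$. In a peek, the player
next learns $U\zeta$ exactly. In a move, $\zeta$ is replaced by $U\zeta$ and
nothing more is revealed. At the end the player guesses the current value of
$\zeta$.

\begin{lemma}\label{lem:game}
Every guess $\widehat\zeta\in\reals^n$ in this game satisfies
$$\E\|\widehat\zeta-\zeta\|\ge1-\frac4{\sqrt n}-\frac{512\,KM}{n^2}.$$
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:game}:}
We may assume $n>16$. Lemma~\ref{lem:BL} is useful only when the posterior of
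$\zeta$ is nearly isotropic. We keep it so by disclosing the coordinates about
which the player knows too much. This is a spherical analogue of density
restoration in communication complexity \cite{GPW}. Residual subspheres also
appear in the regression bound of \cite{OpenAI}.

Let $\mathcal F$ be the player's information, including the disclosures. It
will determine a subspace $H$ of dimension $h$ and a decomposition
$$\zeta=u+r\omega,\qquad u\perp H,\quad\omega\in H,\quad\|\omega\|=1,$$
in which $u$ and $r\in(0,1]$ are known. Define
$$D\deq\KL\big(\law(\omega\mid\mathcal F)\,\|\,\sigma\big),\qquad
\Psi\deq D+\frac{n-h}{2}+\frac{n}{16}(1-r^2).$$
Initially $H=\reals^n$ and $\Psi=0$. Let $\lambda$ be the largest eigenvalue of
$\E[\omega\omega^\top\mid\mathcal F]$. Before each step, and before the final
guess, we make the following disclosure repeatedly until $\lambda\le16/n$. If
$h$ ever falls below $n/2$, we stop the accounting and freeze $\Psi$.

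{\em A disclosure does not increase $\E\Psi$.} Let $v\in H$ be a unit
eigenvector for $\lambda>16/n$. Reveal $\xi=\ave{v,\omega}$ and replace $H$ by
$H\cap v^\perp$. Under $\sigma$, the direction of $\omega-\xi v$ is uniform and
independent of $\xi$. By the chain rule, $D$ therefore decreases in expectation
by the relative entropy of the law of $\xi$ from its law under $\sigma$.

Under $\sigma$, the moments of $h\xi^2$ are at most those of a squared standard
Gaussian, so $\E_\sigma e^{h\xi^2/4}\le\sqrt2$. By the variational formula for
relative entropy, the expected decrease is at least
$$\frac{h\lambda}{4}-\frac{\ln2}{2}\ge\frac{n\lambda}{8}-\frac12
\ge\frac{n\lambda}{16}+\frac12.$$
Meanwhile $h$ decreases by one, and $r^2$ decreases in expectation by
$r^2\lambda\le\lambda$. The claim follows.

{\em A step increases $\E\Psi$ by at most $32M/n$.} First disclose the
restriction of $U$ to $H^\perp$. This is independent of $\omega$ given
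$\mathcal F$, and it determines $Uu$ and $UH$. The restriction of $U$ to $H$ is
then a uniform isometry onto $UH$, which we identify with a Haar element of
$O(h)$. Given $W=\varphi(U)$, it is uniform on a set of some measure $\mu_W$ and
is still independent of $\omega$. Also $\E\ln(1/\mu_W)\le M\ln2\le M$.

Let $\omega'=U\omega$. By the chain rule and Lemma~\ref{lem:BL}, the conditional
law of the pair satisfies
$$\KL\big(\law(\omega,\omega')\,\|\,\sigma\otimes\sigma\big)
\le D+\frac{32}{n}\ln\frac1{\mu_W}.$$
By the chain rule in the other order, the left side equals
$$\KL\big(\law(\omega')\,\|\,\sigma\big)
+\E_{\omega'}\KL\big(\law(\omega\mid\omega')\,\|\,\sigma\big).$$
After a move, $(H,u,\omega)$ becomes $(UH,Uu,\omega')$, and the new $D$ is the
first term. In a peek, learning $U\zeta=Uu+r\omega'$ amounts to learning
$\omega'$, and the expected new $D$ is the second term. Both terms are
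nonnegative, and $h$ and $r$ do not change. This proves the claim.

There are at most $n$ coordinate disclosures, so at the end
$\E\Psi\le32KM/n$. If $\Psi$ was not frozen, then
$\|\E[\omega\mid\mathcal F]\|\le\sqrt\lambda\le4/\sqrt n$. Projecting the guess
onto the unit ball can only reduce its error, so assume
$\|\widehat\zeta\|\le1$. Then
$$\E\big[\|\zeta-\widehat\zeta\|\mid\mathcal F\big]
\ge\E\big[\ave{\zeta-\widehat\zeta,\omega}\mid\mathcal F\big]
\ge r-\frac4{\sqrt n}\ge1-\frac{16\Psi}{n}-\frac4{\sqrt n}.$$
If $\Psi$ was frozen, then $\Psi\ge n/4$ and the last expression is negative.
Taking expectations completes the proof. \hfill$\Box$

\medskip
We return to the Environment of Section~\ref{sec:tree}. A tree lasts at least
$N^J$ rounds. The number of times block $0$ is redrawn is thus less than
$T/N^J\le(1+V)/3\le\lfloor V/2\rfloor+1$. Each redraw adds at most $2$ to
$V_\Phi$. Hence the hidden state is an admissible comparator, and $R_T(V)$ is at
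least the Forecaster's total loss. Since the Environment is oblivious, we may
fix the Forecaster's random bits.

Assign to each node the unit vector obtained from the root vector by applying
the labels along its path. If the edge into a leaf is shown in round $t$, then
$x_{t+1}$ is $r_J$ times the vector of that leaf. Fix such a leaf. A player of
the auxiliary game can simulate the Forecaster up to its prediction in round
$t+1$, as follows.

The player generates any earlier trees privately, and identifies the hidden
vector with the root vector of the current tree. It then descends the path to
the leaf. At a node on this path, it treats the edge to each earlier child as
a peek. The map $\varphi$ is the Forecaster's state update, with the current
state and observation held fixed. The peek supplies the next state and the
child's vector. The player draws the labels below that child privately. It can
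then compute all observations from the child's subtree and run the Forecaster
through it. The edge that continues the path is treated as a move, with
$\varphi$ defined in the same way. The current observation is always zero or
that of the most recent leaf, so the player knows it.

This simulation uses at most $JN$ steps. It ends with the state $S_{t+1}$ known
and with the hidden vector equal to that of the leaf. Apply
Lemma~\ref{lem:game} to block $J$ of $\htheta_{t+1}$ divided by $r_J$:
\begin{equation}\label{eq:leaf}
\E\,\ell_{t+1}(\htheta_{t+1})
\ge q^{J/2}\Big(1-\frac4{\sqrt n}-\frac{512\,JNM}{n^2}\Big).
\end{equation}

Finally, suppose that $Q$ of the first $T-1$ edges lead to leaves. At each depth
$j<J$, all but at most one of the nodes reached have had all their $N^{J-j}$
leaves listed. Hence
$$T-1\le Q+\sum_{j=1}^{J-1}\Big(\frac{Q}{N^{J-j}}+1\Big)
\le\frac{QN}{N-1}+J-1,$$
so $Q\ge(1-1/N)(T-J)$. Sum \eqref{eq:leaf} over these leaves and use that all
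losses are nonnegative. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:det}}

We use the following form of concentration on the sphere. For $n\ge2$ and a
$1$-Lipschitz function $\phi$ on the unit sphere of $\reals^n$,
$$\E_\sigma e^{s(\phi-\E_\sigma\phi)}\le e^{s^2/(2(n-1))}\qquad(s\in\reals).$$
It follows from the logarithmic Sobolev inequality of \cite{MW} by Herbst's
argument \cite[Ch.~5]{Ledoux}. With the variational formula, it gives for every
law $\mu$ on the sphere
\begin{equation}\label{eq:transport}
\E_\sigma\phi-\E_\mu\phi\le\sqrt{2\,\KL(\mu\|\sigma)/(n-1)}.
\end{equation}

Take the set \eqref{eq:Theta} with $J=1$, and fix a deterministic Forecaster.
Let $\zeta,v_2,\ldots,v_T$ be independent uniform unit vectors in $\reals^n$.
Put $\ell_1=0$ and $\ell_t(\theta)=\|z_1-\sqrt q\,v_t\|$ for $t\ge2$.

We define the Forecaster's states before choosing the models. Given $S_t$ and
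$\ell_t$, let $S_{t+1}$ be the most likely next state when $A_t=A(1,U)$ and $U$
is Haar-distributed, with ties broken in a fixed order. Let
$\mathcal C_t\subseteq O(n)$ be the set of matrices that lead to it. Its measure
is at least $2^{-M}$. Both $S_{t+1}$ and $\mathcal C_t$ are independent of
$(\zeta,v_{t+1})$. If $\widehat z_1$ is block $1$ of $\htheta_{t+1}$, then
$$\E\,\ell_{t+1}(\htheta_{t+1})
\ge\E\ave{\sqrt q\,v_{t+1}-\widehat z_1,\,v_{t+1}}=\sqrt q.$$

Apply \eqref{eq:transport} with $\phi=\mathrm{dist}(\cdot,\mathcal C_t\zeta)$,
and with $\mu$ the law of $U\zeta$ for $U$ uniform on $\mathcal C_t$. Then
$\E_\mu\phi=0$. Average over $\zeta$, using Jensen's inequality and
Lemma~\ref{lem:BL} with $\lambda=1/n$:
$$\E\,\mathrm{dist}(v_{t+1},\mathcal C_t\zeta)
\le\sqrt{\frac{4M\ln2}{n(n-1)}}<\frac{3\sqrt M}{n}.$$
So for some realization of $\zeta,v_2,\ldots,v_T$,
$$\sum_{t<T}\Big(\ell_{t+1}(\htheta_{t+1})
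-\sqrt q\,\mathrm{dist}(v_{t+1},\mathcal C_t\zeta)\Big)
>\sqrt q\,\Big(1-\frac{3\sqrt M}{n}\Big)(T-1).$$
Choose $U_t\in\mathcal C_t$ that attain the distances closely enough to
preserve this inequality, and let $A_t=A(1,U_t)$. By induction the Forecaster
passes through the states $S_t$. The trajectory starting at
$(\sqrt p\,\zeta,0)$ has $V_\Phi=0$, and its loss in round $t+1$ is
$\sqrt q\,\|U_t\zeta-v_{t+1}\|$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:main}}

Let $J=\lceil x\rceil$, so that $J-1<x<J$. For the lower bound, take
$$N=\big\lceil(3T/(1+V))^{1/J}\big\rceil=(d^2/M)^{x/J+o(1)}.$$
Then $N$, $n$ and $T$ tend to infinity, and $JNM/n^2\to0$.
Theorem~\ref{thm:lower} gives $\liminf R^*/T\ge q^{J/2}$.

For the upper bound, fix $\delta\in(0,p/2]$. Then $\Lambda=d^{o(1)}$. The
choice $k=\lfloor M/(C_0Jd\Lambda)\rfloor=d^{a-1+o(1)}$ lies between $1$ and $d$
for large $d$ and respects the memory bound. It gives $m=(d^2/M)^{1+o(1)}$, and
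hence $m^{J-1}(1+V)=o(T)$. Theorem~\ref{thm:upper} gives
$\limsup R^*/T\le\bar q^{\,J/2}$. Now let $\delta\to0$.

The deterministic limit follows in the same way from Theorem~\ref{thm:upper}
with $J=k=1$ and from Theorem~\ref{thm:det}. \hfill$\Box$

\subsection{Proofs of Corollaries~\ref{cor:poly} and~\ref{cor:exp}}

For Corollary~\ref{cor:poly}, choose integers $b>(C+1)/c$ and $J>b/(2-a)$, and
let $d$ be a multiple of $J+1$. Take $T=d^b$ and $N=\lceil(3T)^{1/J}\rceil$.
Theorem~\ref{thm:lower} gives expected regret at least $(q^{J/2}-o(1))T$.

Every $U\in O(n)$ is a product of at most $n$ reflections. Replace each round
by $n+1$ rounds. The first has loss $\ell_t$ and model $A(j,I)$. The others have
zero loss and apply these reflections, padded with identities, to block $j$.
The growth calculation in Section~\ref{sec:lower} is unchanged. A Forecaster for
the longer game can be simulated in the original game with the same memory and
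the same loss. So the same lower bound holds at the horizon $T'=(n+1)T\le dT$.
But $d^C(T')^{1-c}\le d^{C+1-bc}\,T=o(T)$.

For Corollary~\ref{cor:exp}, take $J=\kappa^2$. Then
$q^{J/2}=(1-1/J)^{J/2}\ge1/2$. The hypothesis implies $d\ge J+1$, so
$n\ge d/(3J)$ and $512\,JNM/n^2\le1/4$. As $JNM\ge4$, this also gives $n\ge90$
and $4/\sqrt n\le0.43$. Finally $1-1/N\ge1/2$ and $T-J\ge T/2$.
Theorem~\ref{thm:lower} now yields $R^*\ge0.32\,T/8\ge T/30$. \hfill$\Box$

\end{document}
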